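\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diam}{diam}
\newcommand{\II}{\mathrm{II}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Level Sets of Convex Functions on Hadamard Manifolds of Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every convex body in Euclidean space has the form $\{f\le c\}$ with $f$ convex and $c>\inf f$. We show that this fails in negative curvature. In hyperbolic spaces and on negatively curved Hadamard surfaces, a body has this form if and only if the squared diameters of its caps satisfy a uniform Dini condition. The function can be taken to be a maximum of convex functions with uniformly Lipschitz gradients if and only if the body is uniformly convex of power four. Necessary conditions are obtained on every negatively curved Hadamard manifold, and an example shows that they are not sufficient in dimension three when the curvature varies.
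\end{abstract}

\section{Introduction}
Convergence results for optimization methods on Riemannian manifolds often assume convexity only on a level set $L_f(c)=\{p: f(p)\le c\}$ of the objective. Bento, Ferreira and Oliveira \cite{BFO} apply the proximal point method on a Hadamard manifold to a maximum $f$ of functions with uniformly Lipschitz gradients. To obtain convergence to a minimizer they assume that, for some $c>\inf f$, the set $L_f(c)$ is convex and $f$ is convex on it. They also single out the case in which each function in the maximum is convex. We ask which convex sets can play the role of $L_f(c)$ in these two situations. In $\R^n$ every convex body does, in both, because its Minkowski functional is a maximum of affine functions.

On Hadamard manifolds the standard constructions are known to break down. Hu, Wang and Abernethy \cite{HWA} observed that the Minkowski functional need not be convex. The same is true of the signed distance to the boundary. Ghomi and Spruck \cite[Section 3]{GS} study the bodies for which it is convex. These include horoconvex bodies and neighborhoods of compact convex sets; for the latter, see also \cite{PP}. Criscitiello, Nieuwboer and Walter \cite[Proposition 3.2]{CNW} showed that a smooth convex function on a hyperbolic half-plane that depends only on the distance to the boundary is nondecreasing in that distance. All these results concern particular candidates for $f$. Criscitiello and Boumal \cite[Proposition 55]{CB} proved that the Hessian of a $C^3$ convex function on hyperbolic space can vanish only at critical points, and Lytchak and Petrunin \cite{LP} found restrictions on the geodesics that can lie in the boundary of a convex set. There is also the classical problem of realizing a whole prescribed family of level sets, see \cite{AB74,K}. We know of no earlier characterization of the individual level sets.

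Here we answer the question in hyperbolic spaces of any dimension and on all Hadamard surfaces of negative curvature. Let $\ell_H(t)$ be the diameter of the part of a convex body $C$ that lies within distance $t$ of a supporting hyperplane $H$. Then $C=L_f(c)$, with $f$ convex and $c>\inf f$, if and only if
\[
\sup_H\int_0^1\ell_H(t)^2\,\frac{dt}{t}<+\infty .
\]
The curvature does not appear in this condition, although there is no condition at all when the curvature is zero. It excludes every polytope, however small, and also smooth strictly convex bodies that are as flat as $y=e^{-1/x^2}$ at one point. If the functions in the maximum must be convex, the exact condition becomes $\sup_H\ell_H(t)=O(t^{1/4})$.

The paper is organized in the following way. Section \ref{s:not} fixes the notation. In Section \ref{s:conv} we define the two classes of bodies and relate them to the hypotheses of \cite{BFO}. Section \ref{s:dist} contains two comparison lemmas, and in Section \ref{s:main} we state and prove the main theorem. Section \ref{s:ex} exhibits both thresholds in the hyperbolic plane and shows that the restriction on the manifold cannot be dropped.

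\subsection{Notation and terminology}\label{s:not}
The facts recalled here can be found in \cite{BH,S}. Throughout, $M$ is a smooth Hadamard manifold of dimension $n\ge2$, with distance $d$ and sectional curvature $K$. We write $[p,q]$ for the geodesic segment from $p$ to $q$ and $m(p,q)$ for its midpoint. For a function $u$ on $M$, the symbols $u'$ and $u''$ denote derivatives along a geodesic, of unit speed unless stated otherwise.

The distance is convex on $M\times M$. For $r=d(\cdot,\xi)$, the function $r^2$ is smooth and $(r^2)''\ge2$. If $Z$ is nonempty, closed and convex, then $d(\cdot,Z)$ is convex and the projection onto $Z$ is nonexpansive. A convex function on an open convex set is locally Lipschitz and has a subgradient at each point. Lipschitz continuity of a gradient field is understood with respect to parallel transport.

A \emph{convex body} is a compact convex set with nonempty interior. We fix a convex body $C$ and put
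\[
D=\diam C,\qquad \rho(p)=d(p,\partial C)\quad(p\in C).
\]

\section{Convexity and level sets}\label{s:conv}
In this section we make the question precise. Negative curvature is not yet needed.

\begin{definition}
The body $C$ is \emph{admissible} if $C=L_f(c)$ for a convex function $f:M\to\R$ and some $c>\inf f$.

It is \emph{smoothly admissible} if $C=\{p\in\Omega: f(p)\le c\}$, where $\Omega$ is open and convex, $c>\inf_\Omega f$, and $f$ is the pointwise maximum of a family of convex $C^1$ functions on $\Omega$ whose gradients have a common Lipschitz constant.
\end{definition}

The inequality $c>\inf f$ is essential, since $C$ is always the set of minimizers of $d(\cdot,C)$.

We say that $(f,c)$ satisfies (H) if it meets all the hypotheses on the objective in \cite[Theorem 4.1]{BFO}. Thus $f=\max_{\tau\in T}\varphi(\cdot,\tau)$ on $M$, with $T\subset\R$ compact. For some open convex set $\Omega$, the function $\varphi$ is continuous on $\Omega\times T$, each $\varphi(\cdot,\tau)$ is $C^1$ on $\bar\Omega$, and the gradients have a common Lipschitz constant on $\Omega$. There is a point $q$ with $\inf f<c<f(q)$ and $L_f(f(q))\subset\Omega$. Finally,
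\begin{itemize}
\item[{\bf h1)}] $f$ has a minimizer;
\item[{\bf h2)}] $L_f(c)$ is convex and the restriction of $f$ to it is convex;
\item[{\bf h3)}] the Clarke subgradients of $f$ are bounded away from zero on $L_f(f(q))\setminus L_f(c)$.
\end{itemize}

\begin{proposition}\label{p:eq}
The following statements are equivalent:
\begin{itemize}
\item[a)] $C$ is admissible;
\item[b)] $C=L_f(c)$ for a pair $(f,c)$ satisfying {\rm(H)};
\item[c)] there are $G>0$ and a concave function $h\not\equiv0$ on $C$ with $0\le h\le G\rho$.
\end{itemize}
Every smoothly admissible body is admissible.
\end{proposition}
\begin{proof}
Under a), under b), and for a smoothly admissible body, $f$ is locally Lipschitz near $C$; for b), see \cite[Lemma 4.1 and Proposition 2.2]{BFO}. So $f$ is Lipschitz on $C$ and equals $c$ on $\partial C$, and $h=c-f$ satisfies c).

Now assume c), take $o$ with $h(o)>0$, and define
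\[
f(p)=\inf_{y\in C}\{(G+1)\,d(p,y)-h(y)\}.
\]
This function is Lipschitz, and it is convex because the expression in braces is jointly convex. On $C$ we have $f\le-h\le0$, and $f(o)<0$. If $p\notin C$, then $h(y)\le G\rho(y)\le G\,d(p,y)$, whence $f(p)\ge d(p,C)>0$. Thus $C=L_f(0)$, which gives a).

We check that $(f,0)$ satisfies (H). The level sets of $f$ are compact, so {\bf h1} and {\bf h2} hold. Take $q\notin C$, an open ball $\Omega\supset L_f(f(q))$, and a larger concentric closed ball $\Omega_1$. For $p\in\Omega\setminus C$ and $v\in\partial f(p)$, the subgradient inequality gives $\|v\|\ge|f(o)|/\diam\Omega$, which is {\bf h3}. The set $\{(y,v):y\in\Omega_1,\ v\in\partial f(y)\}$ is a compact metric space, so it is the image of the Cantor set $T$ under a continuous map $\tau\mapsto(y_\tau,v_\tau)$. Put
\[
\varphi(p,\tau)=f(y_\tau)+\langle v_\tau,\exp^{-1}_{y_\tau}p\rangle\quad(p\in\Omega_1),\qquad
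\varphi(p,\tau)=f(p)\quad(p\notin\Omega_1).
\]
Then $f=\max_\tau\varphi(\cdot,\tau)$. By compactness, the Hessians of these functions are uniformly bounded on $\bar\Omega$, and b) follows.
\end{proof}

\section{Distance functions and caps}\label{s:dist}
In this section and the next, $K<0$ everywhere. The statements of our main theorem are not affected when the metric is multiplied by a constant. We may therefore assume that, for some $b\ge1$,
\[
-b^2\le K\le-1\quad\text{on the compact convex set}\quad N=\{p:d(p,C)\le3D\}.
\]
We put $U=\{p:d(p,C)<D\}$. If a closed convex set $Z$ meets $C$, then the segment from any point of $U$ to its projection on $Z$ lies in $N$. For such a set $Z$ and $t>0$ we define
\[
\ell_Z(t)=\diam\{p\in C: d(p,Z)\le t\}.
\]
The first lemma is a known comparison inequality, see \cite{AB03}. We include a short proof.

\begin{lemma}\label{l:mid}
Let $Z$ be a closed convex set meeting $C$ and let $w=\sinh d(\cdot,Z)$. Then
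\[
w(m(p,q))\le\frac{w(p)+w(q)}{2\cosh(d(p,q)/2)},\qquad p,q\in U.
\]
\end{lemma}
\begin{proof}
Let $\bar p,\bar q$ be the projections of $p,q$ on $Z$. It suffices to treat $Z=[\bar p,\bar q]$. Since $N$ is a CAT$(-1)$ space, Reshetnyak's theorem \cite{R} provides a convex, possibly degenerate, quadrilateral in $\mathbb H^2$ and a nonexpansive map from it to $N$ that sends its sides isometrically onto those of $pq\bar q\bar p$. So we may assume $M=\mathbb H^2$, and also that $m=m(p,q)\notin Z$.

Let $\bar m$ be the projection of $m$ on $Z$. Let $s$ be the signed distance, positive at $m$, to the line through $\bar m$ orthogonal to $[m,\bar m]$. Then $s\le d(\cdot,Z)$, with equality at $m$. In the hyperboloid model $\sinh s$ is linear and $m=(p+q)/(2\cosh(d(p,q)/2))$, so the inequality follows.
\end{proof}

For the rest of this section, suppose that $M$ is a surface or has constant curvature. Let $\mathcal N$ be the compact set of pairs $(\xi,\nu)$ such that $\xi\in\partial C$, $\nu\in T_\xi M$ is a unit vector, and $\langle\nu,\exp_\xi^{-1}p\rangle\ge0$ for all $p\in C$. Every $\xi\in\partial C$ occurs in such a pair. The \emph{supporting hyperplane} $H=\exp_\xi(\nu^\perp)$ is totally geodesic, hence convex. Let $s=s_H$ be the signed distance to $H$, positive on the side of $\nu$. It depends smoothly on the point and on $(\xi,\nu)$, and
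\begin{equation}\label{e:supp}
C=\bigcap_H\{s_H\ge0\},\qquad \rho=\min_H s_H\ \text{ on } C.
\end{equation}

The number $\ell_H(t)$ is the diameter of the \emph{cap} $C\cap\{s\le t\}$. As $s$ is convex on $C$, the caps are convex. For $0<t_1<t_2$, moving a point of the cap of height $t_2$ a fraction $1-t_1/t_2$ of the way to $\xi$ brings it into the cap of height $t_1$. Hence $\ell_H$ is continuous, as well as nondecreasing, on $(0,+\infty)$.

\begin{lemma}\label{l:ric}
Let $(\xi,\nu)\in\mathcal N$, $r=d(\cdot,\xi)$ and $\kappa=-K(\xi)$. On $U$ we have $s''=k\,(1-s'^2)$, where the function $k$ has the sign of $s$ and
\[
\tanh|s|\le|k|\le b\tanh(b|s|),\qquad |k-\kappa s|\le B\,r|s|,
\]
with $B$ independent of $(\xi,\nu)$.
\end{lemma}
\begin{proof}
On the orthogonal complement of $\grad s$, the Hessian of $s$ satisfies the Riccati equation along the geodesics normal to $H$, and it vanishes on $H$. The curvature term is a multiple of the identity. Hence this Hessian is $k$ times the identity, where
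\[
\partial k/\partial s=-K-k^2,\qquad k=0\ \text{ on } H.
\]
The first estimate follows from $1\le-K\le b^2$. The perpendicular from a point $p$ to $H$ stays within distance $r(p)$ of $\xi$, so $-K-k^2=\kappa+O(r(p))$ along it. Integration gives the second estimate.
\end{proof}

\section{Level Sets in Negative Curvature}\label{s:main}
This section is devoted to the following result.

\begin{theorem}\label{t:main}
Let $C$ be a convex body in a Hadamard manifold $M$ of negative sectional curvature.
\begin{itemize}
\item[i)] If $C$ is admissible, then there is $A>0$ such that
\begin{equation}\label{e:exp}
\rho(m(p,q))\ge A^{-1}\exp\big(-A/d(p,q)^2\big),\qquad p,q\in C,\quad p\ne q.
\end{equation}
\item[ii)] If $C$ is smoothly admissible, then there is $A>0$ such that
\begin{equation}\label{e:four}
\rho(m(p,q))\ge A^{-1}d(p,q)^4,\qquad p,q\in C.
\end{equation}
\end{itemize}
Suppose, in addition, that $M$ is a surface or has constant curvature, and let $H$ range over the supporting hyperplanes of $C$. Then:
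\begin{itemize}
\item[iii)] $C$ is admissible if and only if
\begin{equation}\label{e:dini}
\sup_H\int_0^1\ell_H(t)^2\,\frac{dt}{t}<+\infty;
\end{equation}
\item[iv)] $C$ is smoothly admissible if and only if \eqref{e:four} holds for some $A$, and this is equivalent to
\begin{equation}\label{e:cap}
\sup_H\ \sup_{t>0}\ \ell_H(t)^4/t<+\infty .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
If $C=\{g_1\le0,\dots,g_j\le0\}$, where the functions $g_i:M\to\R$ are convex and all negative at some common point, then $\max_i g_i$ shows that $C$ is admissible. So \eqref{e:dini} also characterizes the bodies that can be described by finitely many convex constraints satisfying Slater's condition. By item i, no polytope in hyperbolic space has such a description.
\end{remark}

The proof rests on four lemmas. The first uses a sequence of midpoints that approaches a set $Z$. At each step a nonnegative concave function keeps at least half of its value, while the curvature reduces the distance to $Z$ by an additional factor. Iterated midpoints are used in a related way in \cite[Section 2]{LP}.

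\begin{lemma}\label{l:nec}
Let $h\ge0$ be concave on $C$, with $h(o)=3$ at some point $o$, and let $G>0$. There is a constant $A_0$, depending only on $G$ and $D$, with the following property. If $Z$ is a closed convex set meeting $C$, $\varepsilon\in[0,1]$, and $h\le\varepsilon+G\,d(\cdot,Z)$ on $C$, then
\[
\int_\varepsilon^1\ell_Z(t)^2\,\frac{dt}{t}\le A_0.
\]
\end{lemma}
\begin{proof}
Put $w=\sinh d(\cdot,Z)$, $\ell_j=\ell_Z(4^{-j})$ and $p_0=o$. Given $p_j$, one endpoint $z_j$ of a diameter of $\{p\in C:d(p,Z)\le4^{-j}\}$ satisfies $d(p_j,z_j)\ge\ell_j/2$. Define
\[
p_{j+1}=m(p_j,z_j),\qquad a_j=2^jw(p_j).
\]
Since $w(z_j)\le2\cdot4^{-j}$, Lemma \ref{l:mid} gives
\begin{equation}\label{e:rec}
a_{j+1}\le\frac{a_j+2^{1-j}}{\cosh(\ell_j/4)}.
\end{equation}
On the other hand, $h(p_{j+1})\ge h(p_j)/2$. Let $J\ge0$ be an integer with $4^{-J}\ge\varepsilon$. For $j\le J+1$ we obtain
\[
3\le2^jh(p_j)\le2^j\varepsilon+Ga_j\le2+Ga_j,
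\]
that is, $a_j\ge1/G$. Hence \eqref{e:rec} implies
\[
\ln\cosh(\ell_j/4)\le\ln a_j-\ln a_{j+1}+2^{1-j}G,\qquad 0\le j\le J.
\]
Summing, and using $a_0\le\sinh D$, we get
\[
\sum_{j=0}^J\ln\cosh(\ell_j/4)\le\ln(G\sinh D)+4G.
\]
On $[0,D]$, the function $\ln\cosh(t/4)$ is at least a positive multiple of $t^2$. So $\sum_{j\le J}\ell_j^2$ is bounded in terms of $G$ and $D$. Finally,
\[
\int_{4^{-J-1}}^1\ell_Z(t)^2\,\frac{dt}t\le\ln4\,\sum_{j=0}^J\ell_j^2 .
\]
We conclude by taking the largest possible $J$, or by letting $J\to+\infty$ if $\varepsilon=0$.
\end{proof}

For the converse we multiply a defining function by a weight $e^{-\psi}$ and compose the product with a concave function. This device is due to Diederich and Forn\ae ss \cite{DF1}, who used a power function to construct plurisubharmonic exhaustions. Here the outer function is adapted to the caps, so that its derivative stays bounded.

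\begin{lemma}\label{l:suf}
If $M$ is a surface or has constant curvature, and \eqref{e:dini} holds, then $C$ is admissible.
\end{lemma}
\begin{proof}
Fix $(\xi,\nu)\in\mathcal N$, with the associated $H$, $s$ and $r$, and put
\[
w=b^{-1}\sinh(bs),\qquad\psi=b^2r^2,\qquad u=we^{-\psi},\qquad\Lambda=e^{b^2D^2}.
\]
On $C$ we have $s/\Lambda\le u\le\Lambda s$. In the interior of $C$, Lemma \ref{l:ric} gives
\[
w''=b\sinh(bs)\,s'^2+\cosh(bs)\,k\,(1-s'^2)\le b^2w.
\]
Moreover, $\psi''\ge2b^2$ and $|\psi'|\le2b^2r$. Writing $v=\ln u$, we obtain
\[
\frac{u''}{u}=v''+v'^2=\frac{w''}{w}-\psi''-(v'+\psi')^2+v'^2\le-b^2+4b^2r|v'|\le4b^2r^2v'^2 .
\]
Both $p$ and $\xi$ lie in the cap of height $s(p)$, so $r\le\ell_H(s)\le\ell_H(\Lambda u)$. Therefore
\begin{equation}\label{e:u}
u''\le4b^2\,\ell_H(\Lambda u)^2\,u'^2/u .
\end{equation}

Define $\chi:[0,+\infty)\to\R$ by
\[
\chi(0)=0,\qquad\dot\chi(t)=\exp\Big(-4b^2\int_0^{\Lambda t}\ell_H(x)^2\,\frac{dx}{x}\Big),
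\]
where the dot denotes $d/dt$. For $t>0$ it is of class $C^2$, with $\ddot\chi(t)=-4b^2\ell_H(\Lambda t)^2\dot\chi(t)/t$. By \eqref{e:u},
\[
(\chi\circ u)''=\dot\chi(u)\,u''+\ddot\chi(u)\,u'^2\le0 .
\]
So $h_{\xi,\nu}=\chi\circ u$ is concave in the interior of $C$, and by continuity on $C$.

By \eqref{e:dini} and $\ell_H\le D$, there is $\theta>0$, independent of $(\xi,\nu)$, such that $\theta\le\dot\chi\le1$ on $[0,\Lambda D]$. Thus $\theta s_H/\Lambda\le h_{\xi,\nu}\le\Lambda s_H$. In view of \eqref{e:supp}, the concave function $h=\inf_{\mathcal N}h_{\xi,\nu}$ satisfies $\theta\rho/\Lambda\le h\le\Lambda\rho$, and Proposition \ref{p:eq} applies.
\end{proof}

\begin{lemma}\label{l:nec4}
If $C$ is smoothly admissible, then \eqref{e:four} holds for some $A$.
\end{lemma}
\begin{proof}
Let $\Omega$, $f$ and $c$ be as in the definition. Let $L$ be the common Lipschitz constant of the gradients and $G$ a Lipschitz constant of $f$ on $C$. Fix $o$ with $2\eta:=c-f(o)>0$, and $\lambda_0\in(0,1]$ such that the closed $\lambda_0$-neighborhood of $C$ lies in $\Omega\cap U$.

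Take distinct $p,q\in C$ and put
\[
Z=[p,q],\qquad\Delta=d(p,q)/3,\qquad\varepsilon=2G\rho(m(p,q)).
\]
We must bound $\varepsilon/\Delta^4$ from below, so we may assume $\varepsilon\le\eta$. Let $\varphi$ be a member of the family that equals $f$ at $m(p,q)$, and set $h=c-\varphi$. Then $h$ is concave, $h\ge0$ on $C$, and $h(o)\ge2\eta$. Each point of $Z$ has a mirror image in $Z$ with respect to the midpoint, so $h\le2h(m(p,q))\le\varepsilon$ on $Z$. By concavity, $\|\grad h\|\ge\delta:=\eta/D$ on $Z$.

Let $x_1,x_2\in Z$ be the points at distances $\Delta$ and $2\Delta$ from $p$. Exchanging $p$ and $q$ if necessary, assume that
\[
S:=\|\grad h(x_2)\|\ge\|\grad h(x_1)\|.
\]
For $0<\lambda\le\min\{\lambda_0,\Delta\}$ put
\[
y=\exp_{x_2}\big(\lambda S^{-1}\grad h(x_2)\big),\qquad z=m(p,y).
\]
Then $2h(z)\ge h(y)\ge\lambda S-L\lambda^2/2$. Since $d(p,y)\ge\Delta$, Lemma \ref{l:mid} gives $2d(z,Z)\le\sinh\lambda/\cosh(\Delta/2)$. By convexity of the distance, $z$ lies in the closed ball of radius $\lambda/2$ about $x_1$, and then so does its projection on $Z$. On that ball $\|\grad h\|\le S+L\lambda/2$. Consequently,
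\[
\lambda S-\frac{L\lambda^2}2\le2h(z)\le2\varepsilon+\Big(S+\frac{L\lambda}2\Big)\frac{\sinh\lambda}{\cosh(\Delta/2)} .
\]
Divide by $\lambda S$ and use $S\ge\delta$ and $\sinh\lambda\le\lambda(1+\lambda)$. With $B=1+3L/(2\delta)$, this yields
\[
1-\frac1{\cosh(\Delta/2)}\le B\lambda+\frac{2\varepsilon}{\delta\lambda}.
\]
The left side is at least $\theta_0\Delta^2$, where $\theta_0>0$ depends only on $D$. Choose $\lambda=\theta_1\Delta^2$, with $\theta_1=\min\{\theta_0/(2B),\,1/D,\,\lambda_0/D^2\}$. Then $\varepsilon\ge\delta\theta_0\theta_1\Delta^4/4$, as required.
\end{proof}

\begin{lemma}\label{l:suf4}
If $M$ is a surface or has constant curvature, and \eqref{e:cap} holds, then $C$ is smoothly admissible. The functions in the maximum can be taken of class $C^\infty$.
\end{lemma}
\begin{proof}
Fix $(\xi,\nu)\in\mathcal N$ and use the notation of Lemma \ref{l:ric}. All constants below are independent of $(\xi,\nu)$. By \eqref{e:cap}, there is $A$ such that $r^4\le As$ on $C$. Put
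\[
\psi=\kappa r^2/2,\qquad u=se^{-\psi}.
\]
On $U$ we have $|s|\le r\le2D$, $\psi'=O(r)$ and $\psi''=\kappa+O(r)$. Moreover,
\[
e^\psi u''=(k-s\psi'')-ks'^2-2s'\psi'+s\psi'^2,\qquad (s^2)''=2s'^2+2sk(1-s'^2).
\]
By Lemma \ref{l:ric}, $k-s\psi''=O(r|s|)$, $k=O(r)$ and $sk\ge|s|\tanh|s|$. Also $s^2\le s^2(1-s'^2)+4D^2s'^2$. Hence there are $B,\theta>0$ such that, with $X=|s|+|s'|$,
\[
|u''|\le BrX,\qquad(s^2)''\ge\theta X^2,\qquad(r^4)''\ge4r^2 .
\]
Define
\[
\mu=\tfrac13e^{-b^2D^2/2},\qquad\varepsilon=\frac\mu A,\qquad\Gamma=\frac{B^2}{16\varepsilon\theta},\qquad\Phi=-u+\varepsilon r^4+\Gamma s^2 .
\]
Then $\Phi''\ge4\varepsilon r^2-BrX+\Gamma\theta X^2\ge0$, so $\Phi$ is convex on $U$. It is positive where $s<0$.

Fix an interior point $o$ of $C$ and put $t_0=\min\{\mu/\Gamma,\rho(o)\}$. Since $u\ge3\mu s$ on $C$,
\begin{equation}\label{e:Phi}
\Phi\le-\mu s\qquad\text{on } C\cap\{s\le t_0\}.
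\end{equation}
Let $\eta=\mu t_0/4$. By \eqref{e:Phi} and the compactness of $C$ and $\mathcal N$, there is $\lambda\in(0,D)$ such that, on $\Omega=\{p:d(p,C)<\lambda\}$ and for all $(\xi,\nu)\in\mathcal N$,
\[
t_0/2\le s\le t_0\quad\Longrightarrow\quad\Phi<-\eta .
\]
Take a smooth, convex, nondecreasing function $\chi$ with $\chi(t)=t$ for $t\ge0$ and $\chi(t)=-\eta/2$ for $t\le-\eta$. On $\Omega$ define
\[
\varphi_{\xi,\nu}=\chi\circ\Phi\quad\text{where }s<t_0,\qquad\varphi_{\xi,\nu}=-\eta/2\quad\text{where }s>t_0/2 .
\]
The two formulas agree on the overlap. These functions are smooth and convex, have uniformly bounded Hessians, and depend continuously on $(\xi,\nu)$. Let $f=\max_{\mathcal N}\varphi_{\xi,\nu}$. By \eqref{e:Phi}, $f\le0$ on $C$. Since $s(o)\ge t_0$ for every $H$, we have $f(o)=-\eta/2$. If $p\in\Omega\setminus C$, then $s_H(p)<0$ for some $H$, and so $f(p)>0$. Thus $C=\{p\in\Omega:f(p)\le0\}$.
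\end{proof}

\subsubsection*{Proof of Theorem \ref{t:main}}
\begin{proof}
Suppose that $C=L_f(c)$ is admissible. A suitable positive multiple $h$ of $c-f$ is concave, nonnegative and $G$-Lipschitz on $C$ for some $G$, vanishes on $\partial C$, and takes the value $3$. Given distinct $p,q\in C$, put $Z=[p,q]$ and $\varepsilon=2G\rho(m(p,q))$. As in Lemma \ref{l:nec4}, $h\le\varepsilon$ on $Z$. Hence $h\le\varepsilon+G\,d(\cdot,Z)$ on $C$. Since $\ell_Z\ge d(p,q)$, Lemma \ref{l:nec} shows that $\varepsilon>0$ and that
\[
d(p,q)^2\ln(1/\varepsilon)\le A_0,
\]
an inequality that is trivial if $\varepsilon>1$. This proves item i. Item ii is Lemma \ref{l:nec4}.

Now let $M$ be a surface or have constant curvature. If $C$ is admissible, the same function satisfies $h\le G\rho\le G\,d(\cdot,H)$ for every supporting hyperplane $H$. Lemma \ref{l:nec}, with $Z=H$ and $\varepsilon=0$, gives \eqref{e:dini}. The converse is Lemma \ref{l:suf}, and item iii is proved.

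Finally, if $p$ and $q$ lie in a cap of height $t$, then $\rho(m(p,q))\le s_H(m(p,q))\le t$. So \eqref{e:four} implies \eqref{e:cap}. Together with Lemmas \ref{l:nec4} and \ref{l:suf4}, this proves item iv.
\end{proof}

\section{Examples}\label{s:ex}
We use the Klein model of hyperbolic space. Its geodesics are Euclidean segments, and on compact sets its distance is comparable to the Euclidean one.

\subsection{The two thresholds in the hyperbolic plane}
Let $g$ be an even $C^2$ function with $g(0)=0$ whose second derivative is positive and nondecreasing on $(0,x_0]$, where $x_0\le1/2$. Fix $0<\lambda\le1/4$ with $\lambda^2<g(x_0)$, and put
\[
F(x,y)=g(x)+y^2-2\lambda y,\qquad C_g=\{(x,y):|x|\le x_0,\ F(x,y)\le0\}.
\]
This is a strictly convex body in $\mathbb H^2$. We claim that, for some $B$ and all small $t$,
\begin{equation}\label{e:ex}
B^{-1}g^{-1}(t/B)\le\ell_{\{y=0\}}(t)\le\sup_H\ell_H(t)\le B\big(\sqrt t+g^{-1}(Bt)\big).
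\end{equation}
The lower bound holds because $C_g$ contains $(x,g(x)/\lambda)$ for all small $x$. For the upper bound, suppose that the two points $(x,y)\pm(v_1,v_2)$ lie in a cap of height $t$. Then so does $(x,y)$, and hence $-F(x,y)=O(t)$. On the other hand,
\[
-F(x,y)\ge v_2^2+\frac12\int_0^{|v_1|}(|v_1|-z)\big(g''(x+z)+g''(x-z)\big)\,dz\ge v_2^2+\frac12g(v_1),
\]
because one of the numbers $|x\pm z|$ is at least $z$. This proves \eqref{e:ex}.

By Theorem \ref{t:main}, $C_g$ is admissible exactly when $g^{-1}(t)^2/t$ is integrable near $0$, and smoothly admissible exactly when $x^4=O(g(x))$. In particular:
\begin{itemize}
\item for $g(x)=\exp(-|x|^{-a})$, $a>0$, the body is admissible if and only if $a<2$;
\item for $g(x)=|x|^a$, $a\ge2$, the body is always admissible, and it is smoothly admissible if and only if $a\le4$.
\end{itemize}
So the exponents $2$ in \eqref{e:exp} and $4$ in \eqref{e:four} cannot be lowered.

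\begin{remark}
For $g(x)=x^6$, the proof of Proposition \ref{p:eq} produces a convex function $f$ on $\mathbb H^2$ such that $(f,0)$ satisfies {\rm(H)} and $L_f(0)=C_g$. This function is a maximum of functions with uniformly Lipschitz gradients near $C_g$, but those functions cannot all be chosen convex. Nor does it help to replace $f$ by another objective having $C_g$ as a level set above its infimum.
\end{remark}

\subsection{Variable curvature in dimension three}
In general, even the stronger condition \eqref{e:four} does not imply admissibility. The construction below turns the direction in which the boundary is flat, so that it no longer follows geodesics. It is inspired by the worm domains of complex analysis \cite{DF2}.

\begin{theorem}\label{t:three}
There are three-dimensional Hadamard manifolds, with sectional curvature arbitrarily close to $-1$, that contain a convex body with smooth boundary which satisfies \eqref{e:four} and is not admissible.
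\end{theorem}
\begin{proof}
\emph{Step 1: the metric.} Let $g$ be a smooth even function that vanishes on $[-1/4,1/4]$ and has positive second derivative elsewhere. For small $\lambda>0$, the set $C=\{x^2+y^2+g(z)\le\lambda^2\}$ is a convex body of revolution in $\mathbb H^3$. The hyperbolic second fundamental form $\II_0$ of its boundary is a positive multiple of the Euclidean one. So it is positive definite outside the cylindrical band $\Sigma=\partial C\cap\{|z|\le1/4\}$.

Away from the poles, the metric of $\partial C$ is $d\sigma^2+R(\sigma)^2d\vartheta^2$, where $\sigma$ is the arc length along meridians measured from the equator. In these coordinates $\Sigma=\{|\sigma|\le\sigma_0\}$ and
\[
\II_0=k_1\,d\sigma^2+k_2\,R^2d\vartheta^2,\qquad k_2>0,\qquad k_1\ge0,\qquad\{k_1=0\}=\Sigma .
\]
Fix a smooth function $\zeta(\sigma)$ that equals $\sigma$ near $\Sigma$ and vanishes near the poles. For small $\varepsilon>0$ put $\beta=\arcsin(\varepsilon\zeta/R)$ and
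\[
E=\cos\beta\,\partial_\sigma+R^{-1}\sin\beta\,\partial_\vartheta,\qquad
\omega=-\sin\beta\,d\sigma+R\cos\beta\,d\vartheta,\qquad
\II=k_1\langle E,\cdot\rangle^2+k_2\,\omega^2 .
\]
Near the poles $\II=\II_0$. The form $\II$ is positive semidefinite, and its only unit null vectors are $\pm E$ at points of $\Sigma$. For the connection of $\partial C$,
\begin{equation}\label{e:turn}
\omega(E)=0,\qquad\omega(\nabla_EE)=\frac1R\,\frac{d}{d\sigma}(R\sin\beta)=\frac\varepsilon R\ne0\qquad\text{on }\Sigma .
\end{equation}

Extend $\rho$ as the signed distance to a collar of $\partial C$. Identify the collar with a product by means of the normal geodesics, and extend the objects above independently of $\rho$. Add to the hyperbolic metric the tensor $2\rho\,\zeta_1(\rho)(\II_0-\II)$, where $\zeta_1$ is a fixed cutoff function, supported in the collar and equal to $1$ near $0$. This perturbation has compact support and tends to zero in $C^2$ with $\varepsilon$. For small $\varepsilon$ we therefore get a Hadamard manifold with $K$ as close to $-1$ as we wish. Fix such an $\varepsilon$, with $K\le-3/4$ and $\cos\beta\ge1/2$.

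In the new metric $\rho$ is still the signed distance in the collar, the metric of $\partial C$ is unchanged, and
\begin{equation}\label{e:hess}
\Hess\rho=-\II+O(\rho).
\end{equation}
A compact connected hypersurface of dimension at least two in a Hadamard manifold bounds a convex body if its second fundamental form is positive semidefinite for a continuous choice of normal \cite{A77}. Hence $C$ is still convex.

\emph{Step 2: $C$ satisfies \eqref{e:four}.} It suffices to consider short chords, since a long chord contains a shorter one with the same midpoint. If the claim fails, there is a sequence of unit speed geodesics $\gamma:[-l,l]\to C$ with $l\to0$ and $u(0)=o(l^4)$, where $u=\rho\circ\gamma\ge0$. By \eqref{e:hess}, $u''\le Bu-\II(\gamma',\gamma')$ for some constant $B$.

The function $V(t)=u(t)+u(-t)\ge0$ satisfies $V'(0)=0$ and $V''\le BV$. Hence $V\le2V(0)$ once $Bl^2\le1$. Taylor's formula for $V(l)\ge0$ then gives
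\begin{equation}\label{e:int}
\int_{-l}^l(l-|t|)\,\II(\gamma',\gamma')\,dt\le2V(0)=o(l^4).
\end{equation}
Since $u=o(l^4)$ on $[-l,l]$ and $u''$ is bounded, $u'(0)\to0$. Along a subsequence, $\gamma'(0)$ thus converges to a unit vector tangent to $\partial C$. By \eqref{e:int} this is a null vector of $\II$, so it is $\pm E$ at a point of $\Sigma$.

The derivative of $\omega(\gamma')$ is $(\nabla\omega)(\gamma',\gamma')$, and by \eqref{e:turn} it converges uniformly to a nonzero number. So $|\omega(\gamma')|$ is at least a fixed positive multiple of $l$ on half of $[-l/2,l/2]$. As $\II\ge k_2\omega^2$, the integral in \eqref{e:int} is at least a fixed positive multiple of $l^4$. This is a contradiction.

\emph{Step 3: $C$ is not admissible.} On $\Sigma$ we have $\Hess\rho(E,\cdot)=0$. By the Riccati equation, the $\rho$-derivative of $\Hess\rho(E,E)$ there equals $-K(E,\partial_\rho)\ge3/4$. Hence, for all small $\rho_0$,
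\[
\Hess\rho(E,E)\ge\rho/2\qquad\text{on }W=\{|\sigma|\le\sigma_0,\ 0\le\rho\le\rho_0\}.
\]
Let $B_1$ bound $|\Hess\sigma(v,v)|$ on $W$ for $v=E+t\partial_\rho$, $|t|\le1$. Choose $P>0$ so large that
\[
Q(\sigma):=\tfrac18(\sigma_0^4-\sigma^4)+2P\sigma^4-(12+4B_1\sigma_0)\sigma^2>0\qquad\text{for all }\sigma.
\]
Next choose $\alpha\in[1/2,1)$ with $(1-\alpha)P^2\sigma_0^2\le1/4$, and decrease $\rho_0$ so that $P\sigma_0\rho_0\le1$. Put
\[
\Psi=\rho^\alpha(\sigma_0^4-\sigma^4).
\]
At an interior point of $W$, differentiate along the geodesic with initial velocity $E-P\sigma\rho\,\partial_\rho$. Since $\Hess\rho(\partial_\rho,\cdot)=0$, at that point
\[
\rho'=-P\sigma\rho,\qquad\rho''\ge\rho/2,\qquad1/2\le\sigma'\le1,\qquad|\sigma''|\le B_1 .
\]
It follows that
\[
\rho^{-\alpha}\Psi''=\alpha(\sigma_0^4-\sigma^4)\Big(\frac{\rho''}\rho-(1-\alpha)P^2\sigma^2\Big)+8\alpha P\sigma^4\sigma'-12\sigma^2\sigma'^2-4\sigma^3\sigma''\ge Q(\sigma)>0 .
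\]

Suppose that $C=L_f(c)$ is admissible. Then $h=c-f$ is continuous and concave, $0\le h\le G\rho$ on $C$ for some $G$, and by concavity $h>0$ in the interior of $C$. On $\partial W$, the function $\Psi$ vanishes except where $\rho=\rho_0$. So there is $\eta>0$ with $h\ge\eta\Psi$ on $\partial W$. Through each interior point of $W$ passes a short geodesic on which $h-\eta\Psi$ is strictly concave, so this function has no interior minimum. Therefore $h\ge\eta\Psi$ on $W$. At $\sigma=0$ this reads $G\rho\ge\eta\sigma_0^4\rho^\alpha$, which is false for small $\rho$.
\end{proof}

\section{Final Remarks}
On negatively curved Hadamard surfaces and in hyperbolic spaces, Theorem \ref{t:main} and Proposition \ref{p:eq} identify the compact sets that can occur in assumption {\bf h2} of \cite{BFO}. They also show that requiring the functions in the maximum to be convex strictly reduces this class of sets. The necessary conditions apply locally to unbounded level sets, because the intersection of such a set with a large closed ball is admissible.

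For variable curvature in dimension three or more we have obtained only the necessary conditions \eqref{e:exp} and \eqref{e:four}. Theorem \ref{t:three} shows that they are not sufficient, and a characterization in that setting remains open.

\end{document}
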